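\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\title{Distortion measure in high dimension\\ and the border of the Self Organizing Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
We study how many observations, and how much computation, are needed to minimize the distortion measure of a Self Organizing Map of fixed size when the dimension $d$ of the data is large. The answer depends on the border of the map. Suppose that all units have the same total neighborhood weight, as on a torus or after normalization. Then, for every law on the unit ball, one smoothing step applied to an almost minimizer of the empirical distortion gives an excess distortion of order at most $\min(d,n)^{1/4}n^{-1/2}$, up to a logarithm. This rate cannot be improved in general, and the minimum can be approximated to any fixed accuracy in polynomial time. For the usual Gaussian neighborhood on a large string or square grid, the minimax rate is instead $\min(d,n)^{1/2}n^{-1/2}$, and approximating the minimum is NP-hard.
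\end{abstract}
\hrule
\paragraph*{keywords} Distortion measure, Self Organizing Map, border effect, minimax rate, Hilbert space, empirical processes, hardness of approximation.

\section{Introduction}

The distortion measure of a Kohonen map \cite{Kohonen} charges each observation for its squared distances to the winning centroid and to the neighbors of the winner. The SOM algorithm is often presented as a way to minimize it. However, the algorithm is not a gradient descent (Erwin et al.\ \cite{Erwin}), and Rynkiewicz \cite{Ryn} showed that its equilibria generally differ from the minima. He also proved that almost minimizers of the empirical distortion are consistent, for a fixed dimension, a bounded density and separated centroids. In his simulations these minimizers lay on discontinuities of the criterion and had to be found by exhaustive search.

This leaves open whether the distortion can be minimized at a reasonable cost by any method. Maps are mostly used for data of high dimension, and even in kernel feature spaces (see Rossi \cite{Rossi}), so the main issue is the dependence on the dimension $d$. For the $k$-means criterion, which is the case without neighbors, the dimension is harmless. With $n$ observations the minimax excess is of order $n^{-1/2}$ in every dimension (Bartlett et al.\ \cite{BLL}, Biau et al.\ \cite{BDL}; see \cite{AC,CQW} for the dependence on $k$), and there is an approximation scheme for fixed $k$ (Kumar et al.\ \cite{KSS}). These results rely on the continuity of the loss. For the distortion, standard arguments give only the rate $\sqrt{d/n}$.

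We will show that the price of the discontinuities depends on the border of the map. Call a neighborhood \emph{balanced} if all units have the same total neighborhood weight. With $d\wedge n=\min(d,n)$, our results are the last two lines of this table.
\begin{center}
\begin{tabular}{lll}
neighborhood & minimax excess & approximation to accuracy $\varepsilon$\\ \hline
none ($k$-means) & $n^{-1/2}$ & polynomial time\\
balanced & $(d\wedge n)^{1/4}\,n^{-1/2}$ & polynomial time\\
Gaussian, large grid with border & $(d\wedge n)^{1/2}\,n^{-1/2}$ & NP-hard for small $\varepsilon$
\end{tabular}
\end{center}
We first prove the upper bounds of the second line, up to a factor $\log n$, for every balanced neighborhood (Theorems \ref{th:rate} and \ref{th:algo}). We then prove the third line (Theorem \ref{th:border}). Last, we give a balanced map for which the rate of the second line is a lower bound (Theorem \ref{th:six}).

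Some ingredients have antecedents. Our auxiliary loss is a finite difference of the kind used by McAllester et al.\ \cite{MHK} and by Huang and Gupta \cite{HG}, who control its bias through a smoothness assumption on the law. It interpolates between the distortion and the energy of Heskes \cite{Heskes}, who removes the discontinuities by changing the winner. Mixing a little of the objective into the scores, to make a choice robust, is a device of contract theory (see D\"utting et al.\ \cite{DRT}). Representing additive weights by an extra coordinate is classical for power diagrams \cite{Aur}. The new observation is that, for a balanced neighborhood, the mixed scores are the distances to another map. This removes every assumption on the law while keeping Kohonen's winner.

\section{Distortion measure}

Let $H$ be a Hilbert space with orthonormal basis $f_0,f_1,f_2,\dots$ and closed unit ball $B$. For $1\le d\le\infty$, let $H_d$ be the closed span of the $f_l$ with $1\le l\le d$. The observations $\omega_1,\dots,\omega_n$ are i.i.d.\ with an arbitrary law $P$ on $B\cap H_d$, and $P_n$ is their empirical law. We write $Qg=\int g\,dQ$.

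The centroids are arbitrary points of $B$. They may thus use the coordinate $f_0$, which amounts to appending a zero column to the data. Section \ref{sec:nospare} treats centroids confined to $H_d$.

\begin{definition}
A neighborhood on a finite ordered set $I$ of units is a nonnegative matrix $\Lambda=(\Lambda_{ij})_{i,j\in I}$ with positive row sums $s_i=\sum_j\Lambda_{ij}$. It is balanced if all the $s_i$ are equal; we then scale it so that $s_i=1$.
\end{definition}
The usual choice is $\Lambda_{ij}=\Lambda(i-j)$. It is balanced on a ring or a torus. On any grid, the normalized neighborhood $\Lambda_{ij}/s_i$ is balanced.

\begin{definition}
For a map $x=(x_j)_{j\in I}\in B^I$, let
\[
z_j(x,\omega)=\Vert x_j-\omega\Vert^2,\qquad g_i(x,\omega)=\sum_{j\in I}\Lambda_{ij}z_j(x,\omega).
\]
The nearest units of $\omega$ are those which minimize $z_j(x,\omega)$, and the winner is the first of them. The loss $\ell_x(\omega)$ is $g_i(x,\omega)$ for the winner $i$. The distortion for a measure $Q$ is $V_Q(x)=Q\ell_x$, and $V_Q^*=\inf_xV_Q(x)$. We write $V=V_P$ and $V_n=V_{P_n}$.
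\end{definition}
This is the criterion of \cite{Ryn} without the factor $1/2$. The differences $z_i-z_j$ are affine in $\omega$, so the cell of points won by a unit is convex.

\begin{definition}
The minimax excess distortion is
\[
R(n,d)=\inf_{\hat x}\ \sup_P\ \big(\E V(\hat x)-V^*\big),
\]
where $\hat x$ ranges over all estimators, possibly randomized, and $P$ over the laws on $B\cap H_d$.
\end{definition}

The letters $c,C$ denote positive constants which depend only on $\Lambda$. On $H_d$, each cell is an intersection of $|I|-1$ half-spaces, and each $g_i(x,\cdot)$ lies in a fixed vector space of dimension $d+2$. The losses therefore have uniform $L^2$ entropy at most $Cd\log(C/\eta)$ at scale $\eta$. By \cite[Theorems 2.6.7 and 2.14.1]{VW}, for every neighborhood,
\begin{equation}\label{vc}
\E\sup_x|V_n(x)-V(x)|\le C\sqrt{d/n},\qquad R(n,d)\le C\sqrt{(d\wedge n)/n}.
\end{equation}

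\section{The almost minimum for a balanced neighborhood}

In this section $\Lambda$ is balanced.

\subsection{Smoothing of a map}

For $0<t\le1$, let $M=(1-t)\mathrm{Id}+t\Lambda$, and let $\Pi$ be the projection on $H_\infty$. The smoothed map $T_tx$ is defined by
\[
(T_tx)_i=y_i+\sqrt{w_i}\,f_0,\qquad y_i=\sum_jM_{ij}\Pi x_j,\qquad w_i=\sum_jM_{ij}\Vert x_j\Vert^2-\Vert y_i\Vert^2 .
\]
The rows of $M$ sum to $1$, so $w_i\ge0$ and $T_tx\in B^I$. Expanding the squares gives
\begin{equation}\label{key}
z(T_tx,\omega)=Mz(x,\omega)\qquad(\omega\in H_\infty).
\end{equation}
Balance is essential here, since the coefficient of $\Vert\omega\Vert^2$ must be the same for all units. With $z=z(x,\omega)$ and $\min z=\min_jz_j$, define
\begin{equation}\label{phi}
\varphi_{t,x}(\omega)=\min_i\Big\{(\Lambda z)_i+\frac{1-t}{t}(z_i-\min z)\Big\}=\frac{\min Mz-(1-t)\min z}{t}.
\end{equation}

\begin{lemma}\label{lem:smooth}
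Let $\omega\in B\cap H_\infty$. The quantity $\varphi_{t,x}(\omega)$ lies in $[0,4]$, is nonincreasing in $t$, and is a $(2/t)$-Lipschitz function of $z$ for $\Vert\cdot\Vert_\infty$. It is at most $g_i(x,\omega)$ for every nearest unit $i$. Moreover, for every map $x'$,
\begin{equation}\label{robust}
\ell_{x'}(\omega)\le\varphi_{t,x}(\omega)+4t+\frac3t\Vert z(x',\omega)-Mz(x,\omega)\Vert_\infty .
\end{equation}
\end{lemma}

\paragraph{Proof}
The first assertions are read on (\ref{phi}), since $z\in[0,4]^I$. Let $z'=z(x',\omega)$ and $\gamma=\Vert z'-Mz\Vert_\infty$, and let $k$ be the winner for $x'$. Then $(Mz)_k\le\min Mz+2\gamma$, so
\[
t(\Lambda z)_k=(Mz)_k-(1-t)z_k\le t\varphi_{t,x}(\omega)+2\gamma .
\]
Finally $\ell_{x'}(\omega)=(\Lambda z')_k\le(\Lambda z)_k+\Vert z'-z\Vert_\infty\le(\Lambda z)_k+\gamma+4t$. $\blacksquare$

\medskip
By (\ref{key}), every law $Q$ on $B\cap H_\infty$ and every map $x$ therefore satisfy
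\begin{equation}\label{sand}
V_Q^*-4t\le V_Q(T_tx)-4t\le Q\varphi_{t,x}\le V_Q(x).
\end{equation}
The Lipschitz constant $2/t$ is large. The next lemma shows that, between almost optimal maps, only $\log(1/t)$ matters. The reason is that such a map cannot leave much mass just on the expensive side of a discontinuity, since smoothing would then improve it.

\begin{lemma}\label{lem:var}
Let $K\ge1$. Suppose that $Q\varphi_{t,x}$ and $Q\varphi_{t,x'}$ are at most $V_Q^*+Kt$, and that $\Vert z(x,\omega)-z(x',\omega)\Vert_\infty\le\gamma$ for $Q$-almost all $\omega$. Then
\[
Q(\varphi_{t,x}-\varphi_{t,x'})^2\le40K\gamma\,\big(1+\log(1/t)\big).
\]
\end{lemma}

\paragraph{Proof}
Let $\Delta=\varphi_{t,x}-\varphi_{t,x'}$ and $t\le s\le1$. The function $\varphi_{t,x}-\varphi_{s,x}$ is nonnegative. By (\ref{sand}), its mean is at most $Kt+4s\le5Ks$. By Lemma \ref{lem:smooth},
\[
\Delta\le\varphi_{t,x}-\varphi_{s,x'}\le\varphi_{t,x}-\varphi_{s,x}+2\gamma/s .
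\]
With $u=2\gamma/s$, this gives $Q(\Delta-u)_+\le10K\gamma/u$ for $2\gamma\le u\le2\gamma/t$. Since also $\Delta\le\min(4,2\gamma/t)$,
\[
Q\Delta_+^2=2\int_0^\infty Q(\Delta-u)_+\,du\le16\gamma+20K\gamma\log(1/t).
\]
Exchange $x$ and $x'$ and add the two bounds. $\blacksquare$

\subsection{Rate of convergence}

\begin{theorem}\label{th:rate}
Let $\Lambda$ be balanced, $n\ge3$, $1\le d\le\infty$, and
\[
t=\min\big\{n^{-1/4},\ d^{1/4}n^{-1/2}\log n\big\}.
\]
If $\hat x$ is an estimator with $V_n(\hat x)\le V_n^*+t$, then, for every law $P$ on $B\cap H_d$,
\[
\E V(T_t\hat x)-V^*\le Ct .
\]
\end{theorem}

\paragraph{Proof}
By (\ref{sand}) it suffices to show that $\E P\varphi_{t,\hat x}\le V^*+Ct$.

\emph{The case $t=n^{-1/4}$.} The Rademacher bound of Biau et al.\ \cite{BDL} for $k$-means gives, in any separable Hilbert space,
\[
\E\sup_{x\in B^I}\big|(P_n-P)\min_jz_j(x,\cdot)\big|\le C/\sqrt n .
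\]
By (\ref{key}) and (\ref{phi}), $t\varphi_{t,x}$ is the $k$-means loss of $T_tx$ minus $1-t$ times that of $x$. We get the uniform law of large numbers
\begin{equation}\label{ulln}
\E\sup_x|(P_n-P)\varphi_{t,x}|\le\frac{C}{t\sqrt n}.
\end{equation}
Now $P_n\varphi_{t,\hat x}\le V_n^*+t$ and $\E V_n^*\le V^*$. Hence $\E P\varphi_{t,\hat x}\le V^*+t+C/(t\sqrt n)$, as required.

\emph{The case $t<n^{-1/4}$.} Here $d<n$ and $\log(1/t)\le\log n$. Write $\varphi_x=\varphi_{t,x}$. Let $P_n'$ be the empirical law of an independent sample $(\omega_m')_{m\le n}$, and let $Q=(P_n+P_n')/2$. The function $Q\varphi_x$ depends continuously on the norms of the $x_j$ and on their projections on $H_d$. So it has a minimizer $x^\circ$, which we choose as a function of $Q$. Put
\[
\Ex(x)=Q(\varphi_x-\varphi_{x^\circ})\ge0,\qquad Z(x)=\tfrac12(P_n'-P_n)(\varphi_x-\varphi_{x^\circ}).
\]
By (\ref{sand}), $(\Ex-Z)(\hat x)=P_n(\varphi_{\hat x}-\varphi_{x^\circ})\le5t$. Therefore
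\[
P_n'(\varphi_{\hat x}-\varphi_{x^\circ})=(\Ex+Z)(\hat x)\le(3Z-\Ex)(\hat x)+10t .
\]
By symmetry, $\E P_n'\varphi_{x^\circ}=\E Q\varphi_{x^\circ}\le V^*$. Thus
\begin{equation}\label{offset}
\E P\varphi_{\hat x}\le V^*+10t+\E\sup_x\,(3Z-\Ex)(x).
\end{equation}

Condition on the unordered pairs $\{\omega_m,\omega_m'\}$. Then $Z$ is a Rademacher process, and $Z(x)-Z(x')$ is sub-Gaussian with variance factor at most $Q(\varphi_x-\varphi_{x'})^2/n$. Let $\rho(x,x')$ be the maximum of $\Vert z(x,\omega)-z(x',\omega)\Vert_\infty$ over the $2n$ points. For $0<\gamma\le4$, the logarithm of the $\gamma$-covering number of $B^I$ for $\rho$ is at most
\[
h(\gamma)=C\min\big\{d\log(8/\gamma),\ \gamma^{-2}\log n\big\}.
\]
Indeed, it suffices to approximate each $\Vert x_j\Vert^2$ and each linear form $\langle x_j,\cdot\rangle$. The first bound is the volume bound. The second is the dual Sudakov inequality \cite[Section 3.3]{LT}: given $N$ points of $B$, the unit ball has a $\gamma$-net of logarithmic cardinality $O(\gamma^{-2}\log 2N)$ for the seminorm $\max_\omega|\langle\cdot,\omega\rangle|$.

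Let $W_k=\sup\{Z(x):\Ex(x)\le2^kt\}\ge0$. On this set of maps, Lemma \ref{lem:var} bounds the variance factor by $C2^k\rho(x,x')(\log n)/n$. Dudley's inequality in Orlicz norm \cite[Corollary 2.2.5]{VW} gives
\[
(\E W_k^4)^{1/4}\le C\sqrt{\frac{2^k\log n}{n}}\int_0^4\sqrt{\frac{h(\gamma)}{\gamma}}\,d\gamma\le C2^{k/2}t .
\]
For the last step, split the integral at $\gamma=d^{-1/2}$: each part is at most $Cd^{1/4}\sqrt{\log n}$. Since $(a-b)_+\le a^4/b^3$ for $b>0$,
\[
\E\sup_x(3Z-\Ex)\le3\E W_0+\sum_{k\ge1}\E(3W_k-2^{k-1}t)_+\le Ct\sum_{k\ge0}2^{-k}.
\]
With (\ref{offset}), this proves the theorem. $\blacksquare$

\subsection{Computation of an almost minimum}

\begin{theorem}\label{th:algo}
Fix a balanced $\Lambda$ with rational entries and $\varepsilon>0$. There is a polynomial-time algorithm which, given any $d$ and rational observations in $B\cap H_d$, returns a map $x$ with $V_n(x)\le V_n^*+\varepsilon$.
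\end{theorem}

\paragraph{Proof}
We reduce the dimension by principal components, as is done for $k$-means \cite{FSS}. Let $t$ be a small rational number and $D=\lceil t^{-4}\rceil$. The second moment matrix of $P_n$ has trace at most $1$. Approximating its leading eigenvectors, we find in polynomial time a subspace $U\subset H_d$ of dimension at most $D$ such that $P_n\langle v,\cdot\rangle^2\le2/D$ for all $v\in B$ orthogonal to $U$.

Given a map, replace the component of each centroid orthogonal to $U$ by a multiple of $f_0$ of the same length. Each $z_j$ changes by at most $C/\sqrt D$ in $L^1(P_n)$, so $P_n\varphi_{t,x}$ changes by at most $Ct$. Rounding the centroids to a $t^2$-net of the unit ball of $U\oplus\mathbb Rf_0$ costs another $Ct$. The size of this net is bounded independently of $n$ and $d$.

An exhaustive search on the net therefore finds $x$ with $P_n\varphi_{t,x}\le V_n^*+Ct$. Return $T_tx$, computed to precision $t^2$. By (\ref{robust}), its distortion is at most $V_n^*+Ct$, and we choose $t\le\varepsilon/C$. $\blacksquare$

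\subsection{Centroids confined to the space of the data}\label{sec:nospare}

The coordinate $f_0$ is not the reason why the dimension disappears. Suppose that $d<\infty$ and that all maps, including those defining $V^*$ and $V_n^*$, must lie in $H_d$. Then the minimax excess is at most $Cn^{-1/5}$, whatever $d$ is.

For $d\le n^{3/5}+|I|$, this follows from (\ref{vc}). Otherwise, take $t=n^{-1/5}$ and $\hat x$ with $V_n(\hat x)\le V_n^*+t$. In $T_t\hat x$, replace $f_0$ by a uniform random unit vector $\xi\in H_d$ orthogonal to all the $\hat x_j$. We have $w_i\le\sum_jM_{ij}\Vert\hat x_j-\hat x_i\Vert^2\le4t$, so each $z_i$ changes by at most $4\sqrt t\,|\langle\xi,\omega\rangle|$. By (\ref{robust}) and (\ref{ulln}), the expected excess is at most
\[
5t+\frac{C}{t\sqrt n}+\frac{12}{\sqrt{t(d-|I|)}}\le Cn^{-1/5}.
\]

\section{Grids with a border}

We now turn to the standard Gaussian neighborhood, of any width, on a grid of any dimension $e$.

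\begin{theorem}\label{th:border}
Let $e\ge1$ and $0<\lambda<1$. Let $I=\{0,\dots,L\}^e$ and $\Lambda_{ij}=\lambda^{\Vert i-j\Vert^2}$. For every sufficiently large fixed $L$:
\begin{enumerate}
\item for all $n\ge1$ and $3\le d\le\infty$,
\[
c\sqrt{(d\wedge n)/n}\le R(n,d)\le C\sqrt{(d\wedge n)/n}\,;
\]
\item if $\lambda$ is rational, there is $\varepsilon>0$ such that computing $V_n^*$ within $\varepsilon$, given $d$ and rational observations in $B\cap H_d$, is NP-hard. Hence so is finding a map $x$ with $V_n(x)\le V_n^*+\varepsilon$.
\end{enumerate}
\end{theorem}
All the maps constructed in the proof lie in $H_d$, so the theorem also holds for centroids confined to $H_d$.

\subsection{Tools for lower bounds}

The first tool is a variant of Assouad's method \cite{Assouad}.

\begin{lemma}\label{lem:sign}
Let $\Lambda$ be any neighborhood, $D\le n$, and let
\[
P_0=P'+\frac{\mu}{2D}\sum_{l=1}^D(\delta_{u+h_l}+\delta_{u-h_l})
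\]
be a law on $B\cap H_d$. Assume that the $h_l$ are nonzero and orthogonal to each other, to $u$ and to the support of $P'$. Put $b_l(x)=\ell_x(u-h_l)-\ell_x(u+h_l)$ and $\Ex(x)=V_{P_0}(x)-V_{P_0}^*$. Suppose that, for some $J>0$ and $A\ge1$,
\begin{itemize}
\item[(i)] $\big(D^{-1}\sum_lb_l(x)^2\big)^{1/2}\le A(J+\Ex(x))$ for all $x$;
\item[(ii)] $D^{-1}\sum_l|b_l(x)|\ge J/A$ whenever $\Ex(x)$ is small enough.
\end{itemize}
Then $R(n,d)\ge\mu J\sqrt{D/n}\,/(24A^3)$.
\end{lemma}

\paragraph{Proof}
Let $c_0=1/(6A^2)$ and $\varepsilon=c_0\sqrt{D/n}$. For $\sigma\in\{-1,1\}^D$, define $P_\sigma$ by multiplying the weight of $u\pm h_l$ by $1\pm\varepsilon\sigma_l$. Then
\[
V_{P_\sigma}(x)=V_{P_0}(x)-\frac{\mu\varepsilon}{2D}\sum_l\sigma_lb_l(x).
\]
Reflecting a map in $h_l^\perp$ changes the sign of $b_l$, and preserves $V_{P_0}$ and the other $b_k$. So (ii) gives $V_{P_\sigma}^*\le V_{P_0}^*-\mu\varepsilon J/(2A)$.

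Draw $\sigma$ uniformly. Let $Y_l$ be the number of observations at $u+h_l$ minus the number at $u-h_l$. The posterior mean of $\sigma_l$ is $\bar\sigma_l=\tanh(Y_l\operatorname{artanh}\varepsilon)$, and
\[
\E\bar\sigma_l^2\le4\varepsilon^2\E Y_l^2\le4\varepsilon^2\big(n/D+\varepsilon^2n^2/D^2\big)\le9c_0^2 .
\]
For any estimator $\hat x$, the Cauchy--Schwarz inequality, (i) and $|\bar\sigma_l|\le1$ yield
\[
\E\frac1D\sum_l\sigma_lb_l(\hat x)=\E\frac1D\sum_l\bar\sigma_lb_l(\hat x)\le3c_0AJ+A\,\E\Ex(\hat x).
\]
The average excess of $\hat x$ is thus at least
\[
\Big(1-\frac{\mu\varepsilon A}2\Big)\E\Ex(\hat x)+\frac{\mu\varepsilon J}2\Big(\frac1A-3c_0A\Big)\ge\frac{\mu\varepsilon J}{4A}.\qquad\blacksquare
\]

From now on, measures may have any fixed total mass, and $B$ is replaced by a fixed ball whose interior contains all the points that we construct. Normalizing only multiplies the distortion by a constant.

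\begin{definition}
Consider finitely many atoms $u$ with weights $p_u\ge0$. An assignment $\pi$ gives a unit to each atom, and has cost $F_\pi(x)=\sum_up_ug_{\pi(u)}(x,u)$. A map is compatible with $\pi$ if $\pi(u)$ is a nearest unit of $u$ for all $u$. Let $v(\pi)$ be the infimum of $F_\pi$ over compatible maps. A symmetry is a permutation of $I$ which preserves $\Lambda$. We call $\pi$ dominant if $v(\pi)<v(\pi')$ whenever $\pi'$ is not an image of $\pi$ under a symmetry.
\end{definition}
The distortion of $x$ is $F_\pi(x)$ for the assignment induced by its winners. If the atoms lie in a fixed finite-dimensional space, everything depends only on the norms of the centroids and on their projections on that space. These range over a compact set, and compatibility is a closed condition. Hence $v(\pi)$ is attained when it is finite, and it is lower semicontinuous in the atoms and their weights. Relabeling the units by a symmetry changes only the order used for ties, which will play no role.

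\subsection{A discontinuity whose sign can be reversed}

\begin{lemma}\label{lem:rev}
In the setting of Theorem \ref{th:border}, there are a measure $P^*$ with three atoms in $H_2$, a map $x^*$ in $H_2$, a point $a\in H_2$ and units $i,k$ such that:
\begin{itemize}
\item[(a)] $x^*$ minimizes $V_{P^*}$, each atom has a single nearest unit, and every minimizing sequence approaches the images of $x^*$ under the symmetries;
\item[(b)] the nearest units of $a$ are exactly $i$ and $k$, with $s_i>s_k$ and $g_i(x^*,a)<g_k(x^*,a)$.
\end{itemize}
If $\lambda$ is rational, these objects can be taken rational.
\end{lemma}

\paragraph{Proof}
Start with an atom at $0$ of weight $1$ and an atom at $f_1$ of small weight $q$. Assign them to units $p$ and $o$ respectively. Without the constraint of compatibility, the least cost is
\begin{equation}\label{two}
\sum_j\frac{q\Lambda_{pj}\Lambda_{oj}}{\Lambda_{pj}+q\Lambda_{oj}}=qs_o-q^2\sum_j\frac{\Lambda_{oj}^2}{\Lambda_{pj}}+O(q^3).
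\end{equation}
Both coefficients are products over the axes, so we examine them for $e=1$. Since $s_{j+1}-s_j=\lambda^{(j+1)^2}-\lambda^{(L-j)^2}$, the row sum is least exactly at $0$ and $L$. For $o=0$, the sum $\sum_j\lambda^{2j^2-(p-j)^2}$ is strictly convex in $p$. It equals $s_0$ at $p=0$, and exceeds $s_0^2/s_L=s_0$ at $p=L$ by the Cauchy--Schwarz inequality. So, for any $e$ and small $q$, (\ref{two}) is least exactly when $o$ and $p$ are opposite corners.

Take $o=(0,\dots,0)$, and call $|j|=j_1+\dots+j_e$ the level of $j$. Put $m_j=\Lambda_{pj}+q\Lambda_{oj}$ and $\rho=\lambda^{2L}$. We have $\Lambda_{oj}/\Lambda_{pj}=\lambda^{-eL^2}\rho^{|j|}$. The unique minimizer is therefore
\[
x_j^\circ=\frac{q\Lambda_{oj}}{m_j}f_1=\xi_{|j|}f_1,\qquad1>\xi_0>\xi_1>\dots>0,\qquad\lim_{q\to0}\xi_l/\xi_0=\rho^l .
\]
It is compatible with the assignment, without ties, so the assignment is dominant.

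Let $k=(1,0,\dots,0)$, $i=(2,0,\dots,0)$ and $a^\circ=\frac12(\xi_1+\xi_2)f_1$. For $L\ge4$ we have $s_i>s_k$. The row sums are bounded uniformly in $L$, so, for each unit $j$,
\[
\lim_{q\to0}\xi_0^{-2}g_j(x^\circ,a^\circ)=\sum_{j'}\Lambda_{jj'}\Big(\rho^{|j'|}-\frac{\rho+\rho^2}2\Big)^2=\Lambda_{jo}+O(\rho).
\]
Now $\Lambda_{io}=\lambda^4<\lambda=\Lambda_{ko}$. Taking $L$ large, then $q$ small, then $\eta>0$ small, we obtain $g_i(x^\circ,a')<g_k(x^\circ,a')$ at the point $a'=a^\circ+\eta f_2$.

It remains to separate the units of a same level. Add an atom $w=\xi_1f_1+f_2$ of weight $\delta$. For $\delta=0$, the best assignments give $w$ to a unit of level $1$, and these units are exchanged by symmetries. Let $\pi$ give $w$ to $k$. The unconstrained minimizer of $F_\pi$ is
\[
x_j^*=x_j^\circ+t_j(w-x_j^\circ),\qquad t_j=\frac{\delta\Lambda_{kj}}{m_j+\delta\Lambda_{kj}}.
\]
Within a level, $\Lambda_{kj}/m_j$ is proportional to $\lambda^{-2j_1}$. So $t_j$ is largest only at $k$ in level $1$, and only at $i$ in level $2$. For small $\delta>0$, it follows that $x^*$ induces $\pi$ without ties, and lower semicontinuity shows that $\pi$ is dominant. Since $F_\pi(x)-F_\pi(x^*)\ge\sum_jm_j\Vert x_j-x_j^*\Vert^2$, we get (a).

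For $u$ near $a'$ and $j$ of level $1$ or $2$, we have $\langle u-x_j^\circ,w-x_j^\circ\rangle\ge\eta/2$. For small $\delta$, the unit closest to $u$ is therefore $k$ in level $1$ and $i$ in level $2$, and the other levels are farther. Moving $a'$ by $O(\delta)$ along $f_1$ gives a point $a$ equidistant from $x_i^*$ and $x_k^*$, which proves (b). If $\lambda,q,\eta,\delta$ are rational, so are $w$, $x^*$ and $a$. $\blacksquare$

\subsection{Reduction to half-spaces}

Let $b=g_k(x^*,a)-g_i(x^*,a)>0$. If $h\perp H_2$ and $\Vert h\Vert=r$, then $z_j(x^*,a+h)=z_j(x^*,a)+r^2$ for all $j$. The nearest units of $a+h$ are still $i$ and $k$, but
\[
g_i(x^*,a+h)-g_k(x^*,a+h)=(s_i-s_k)r^2-b=:b'.
\]
Fix $r$ such that $0<b'\le b$ and $r/\sqrt2$ is rational. Then $a$ is cheaper in the cell of $i$, and all the points $a+h$ are cheaper in the cell of $k$. The map must separate them as well as it can, which is the densest hemisphere problem of Johnson and Preparata \cite{JP}.

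\paragraph{Proof of Theorem \ref{th:border}}
Let $\nu$ be a finitely supported law on such vectors $h$, and let $\nu_a$ be its translate by $a$. Let $\theta(\nu)$ be the largest $\nu$-mass of a set $\{h:\langle v,h\rangle>0\}$. Put
\[
P_0=P^*+\mu(\delta_a+\nu_a),\qquad A_0=g_i(x^*,a)+g_k(x^*,a)+s_kr^2 .
\]
Below, $o(1)$ refers to $\mu\to0$ and is uniform in $\nu$ and in the dimension.

Let $V_{P_0}(x)\le V_{P_0}^*+\mu^2$. Then $V_{P^*}(x)\le V_{P^*}^*+C\mu$, so by (a) we may relabel the units to have $x=x^*+o(1)$. All the added points are then won by $i$ or $k$, and
\begin{equation}\label{low}
V_{P_0}(x)\ge V_{P^*}^*+\mu\Big(A_0+b\,\mathbf 1_{\{k\text{ wins }a\}}+b'\,\nu\{h:i\text{ wins }a+h\}-o(1)\Big).
\end{equation}
Suppose that $i$ wins $a$. The cell of $k$ is convex, so $0$ is outside the convex hull of the $h\in\operatorname{supp}\nu$ for which $k$ wins $a+h$. These $h$ therefore have mass at most $\theta(\nu)$. Since $b\ge b'$, the two middle terms in (\ref{low}) add up to at least $b'(1-\theta(\nu))$, whichever unit wins $a$.

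Conversely, choose $v$ in the span of $\operatorname{supp}\nu$ attaining $\theta(\nu)$, and replace $x_k^*$ by $x_k^*+\eta v$. At $a+h$, this gives $z_k-z_i=\eta^2\Vert v\Vert^2-2\eta\langle v,h\rangle$. For small $\eta>0$, unit $i$ wins $a$, and unit $k$ wins $a+h$ whenever $\langle v,h\rangle>0$. Letting $\eta\to0$, we conclude that
\begin{equation}\label{value}
V_{P_0}^*=V_{P^*}^*+\mu\big(A_0+b'(1-\theta(\nu))+o(1)\big).
\end{equation}

\emph{Part 1.} The upper bound is (\ref{vc}). Let $D=(d-2)\wedge n$, and let $\nu$ be uniform on the vectors $\pm h_l=\pm rf_{2+l}$, $1\le l\le D$. Then $\theta(\nu)=1/2$. For $x$ as above, compare (\ref{low}) with (\ref{value}). Unit $i$ must win $a$, so $k$ wins at most one point of each pair $a\pm h_l$. It must win one in a fraction $1-o(1)$ of the pairs. Hence $D^{-1}\sum_l|b_l(x)|\ge b'-o(1)$. Fix a small $\mu$. Lemma \ref{lem:sign} applies with $J=1$, condition (i) being true because the loss is bounded.

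\emph{Part 2.} The value of a weighted directed graph is the largest fraction of the weight carried by an acyclic subgraph. For every $\eta>0$, it is NP-hard to distinguish a value at least $15/18-\eta$ from a value at most $14/18+\eta$ (Austrin et al.\ \cite[Theorem 1.1]{AMW}). Rounding the weights, we may assume that they have a common denominator of polynomial magnitude.

Number the vertices from $3$. To an arc $l\to m$, attach the vector $(r/\sqrt2)(f_m-f_l)$ with the weight of the arc. This defines $\nu$, and $\theta(\nu)$ is the value of the graph, since the vector lies in $\{\langle v,\cdot\rangle>0\}$ exactly when $v_l<v_m$. Fix a small rational $\mu$. After normalization, $P_0$ is the empirical law of polynomially many rational points. By (\ref{value}), its least distortions in the two cases are separated by a fixed positive gap. $\blacksquare$

\section{Example of a balanced map with $6$ centroids}

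We finally show that the exponents of Theorem \ref{th:rate} are optimal. Take two coupled pairs $\{1,3\}$ and $\{2,4\}$, and two isolated units:
\[
\Lambda_{jj}=1-\alpha\ \ (j\le4),\qquad\Lambda_{13}=\Lambda_{31}=\Lambda_{24}=\Lambda_{42}=\alpha,\qquad\Lambda_{55}=\Lambda_{66}=1,
\]
the other entries being zero.

\begin{theorem}\label{th:six}
For small fixed $\alpha>0$, and all $d,n$ with $d\wedge n$ large enough,
\[
R(n,d)\ge c\,(d\wedge n)^{1/4}n^{-1/2}.
\]
\end{theorem}

Put $S=z_1-z_2$ and $S'=z_3-z_4$. These functions are affine in $\omega$, and
\[
G:=g_1-g_2=(1-\alpha)S+\alpha S',\qquad g_3-g_4=(1-\alpha)S'+\alpha S .
\]
The jump between the cells of $1$ and $2$ thus changes sign where $S'=0$, and we will hide a half-space problem there. For this we need an optimal map whose cell boundaries are held in place by atoms. Its first centroid must also have a component orthogonal to the data, which can then be turned at no cost.

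\subsection{An optimal map held by its discontinuities}

In $H_4$, consider the map $y$ given by
\[
y_1=(-2,-1,1,0),\quad y_2=(2,1,1,0),\quad y_3=(-2,1,-1,0),\quad y_4=(2,-1,-1,0),
\]
$y_5=y_1+2f_4$ and $y_6=y_1-2f_4$. For this map, $S=\langle8f_1+4f_2,\cdot\rangle$ and $S'=\langle8f_1-4f_2,\cdot\rangle$. Place ten \emph{boundary atoms} of weight $\delta$, where $l\in\{3,4\}$:
\begin{center}
\begin{tabular}{lcc}
atom & nearest units for $y$ & assigned unit\\ \hline
$(1,-2,l,0)$ & $1,2$ & $2$\\
$(-1,2,l,0)$ & $1,2$ & $1$\\
$(1,2,-l,0)$ & $3,4$ & $4$\\
$(-1,-2,-l,0)$ & $3,4$ & $3$\\
$y_1+f_4$ & $1,5$ & $5$\\
$y_1-f_4$ & $1,6$ & $6$
\end{tabular}
\end{center}
In each case the assigned unit is strictly cheaper at $y$ than the other one, by $16\alpha$ or $8\alpha$. For a boundary atom $w$, let $\psi_w(x)$ be its squared distance to the other unit minus its squared distance to the assigned unit. Add six \emph{main atoms} $u_1,\dots,u_6\in H_4$ of weights $1,1,1,1,K,K$, with $u_j$ assigned to $j$. This defines a measure $P^*$ and an assignment $\pi$.

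For small $\zeta\ge0$, define $x^*$ by $x_j^*=y_j$ for $j=2,3,4$ and
\[
x_1^*=(1-\zeta)y_1+\zeta y_2+\sqrt{20\zeta(1-\zeta)}\,f_0,\qquad x_5^*,x_6^*=y_1\pm\big(1+\sqrt{1+20\zeta}\big)f_4 .
\]
Then $z_1(x^*,\cdot)=(1-\zeta)z_1(y,\cdot)+\zeta z_2(y,\cdot)$ on $H_\infty$, so all the $\psi_w(x^*)$ vanish. Let $a=3f_3$.

\begin{lemma}\label{lem:held}
For small $\alpha>0$, one can fix $\delta$, $K$, an arbitrarily small $\zeta>0$ and $c_1>0$ with the following property. For every small $\mu$, the main atoms can be chosen so that:
\begin{itemize}
\item[(a)] $x^*$ is compatible with $\pi$, and $v(\pi')\ge F_\pi(x^*)+c_1$ whenever $\pi'$ is not an image of $\pi$ under a symmetry;
\item[(b)] for all $x$, we have $F_\pi(x)+\mu g_2(x,a)=v_0+\Delta(x)$, where $v_0$ is a constant and
\[
\Delta(x)=\sum_w\nu_w\psi_w(x)+\sum_{j\ge2}m_j\Vert x_j-x_j^*\Vert^2,\qquad\nu_w,m_j\ge c_1 .
\]
\end{itemize}
\end{lemma}

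\paragraph{Proof}
Let $\nu_w=\nu$ for the first eight boundary atoms, and $\nu_w=\frac12+\delta$ for the last two. Collecting the terms of each unit, write
\[
F_\pi(x)+\mu g_2(x,a)-\sum_w\nu_w\psi_w(x)=\sum_j\int\Vert x_j-u\Vert^2\,d\chi_j(u),
\]
with signed measures $\chi_j$. Their masses are $m_1=0$ and $m_j\ge1$ for $j\ge2$. Choose the main atoms so that $\int u\,d\chi_j=m_jx_j^*$ for all $j$, which gives the identity in (b). This linear system is invertible for $\alpha<1/2$. Its solution is continuous in $(\alpha,\delta,1/K,\zeta,\nu,\mu)$, and is $u_j=y_j$ when these parameters vanish. Moreover, $u_j-x_j^*=O(1/K)$ for $j=5,6$. In particular, $x^*$ is compatible with $\pi$ when the parameters are small.

For (a), first take $\zeta=\nu=\mu=0$ and $K=\infty$. The latter means that $u_5=y_5$ and $u_6=y_6$ must be served at zero cost. For $\pi$, this forces $x_5=y_5$ and $x_6=y_6$, and then
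\[
F_\pi(x)=F_\pi(y)+(1+2\delta)\sum_{j\le4}\Vert x_j-y_j\Vert^2 .
\]
Let $\pi'$ satisfy $v(\pi')\le v(\pi)$, and let $x'$ attain $v(\pi')$.

Suppose that $\delta=0$. Then $v(\pi)=O(\alpha)$. For small $\alpha$, the assignment $\pi'$ must therefore give the main atoms to six different units, each close to its atom. Zero cost forces $u_5,u_6$ onto the isolated units. Two atoms $u,u'$ given to a coupled pair cost at least $2\alpha(1-\alpha)\Vert u-u'\Vert^2$, with equality for $\pi$ and $y$. Now $\Vert y_1-y_3\Vert^2=\Vert y_2-y_4\Vert^2=8$, while the other squared distances among $y_1,\dots,y_4$ equal $20$. So, up to a symmetry, $\pi'$ agrees with $\pi$ on the main atoms, and $x'=y$.

Fix $\alpha$ and let $\delta>0$ be small. By compactness, $\pi'$ still agrees with $\pi$ on the main atoms up to a symmetry, and $x'$ is close to $y$. If $\pi'$ differed from $\pi$ on a boundary atom, it would use the more expensive nearest unit. Then $F_{\pi'}(x')>F_\pi(x')\ge F_\pi(y)$, a contradiction. So $\pi$ is dominant.

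Fix $\delta$, and let $K\to\infty$ and $\zeta,\nu,\mu\to0$. Lower semicontinuity of each $v(\pi')$ still holds, since a bounded cost forces the losses of $u_5,u_6$ to tend to zero. Also, $F_\pi(x^*)$ tends to the limiting value of $v(\pi)$, since $K\Vert u_j-x_j^*\Vert^2\to0$ for $j=5,6$. It suffices to fix $K$ large and $\zeta,\nu>0$ small. $\blacksquare$

\subsection{Proof of Theorem \ref{th:six}}

The constants in $O(\cdot)$ below do not depend on $\mu$, nor on the parameters $\kappa$ and $D$ to come. Let $p=(1,-2,0,0)$.

If $x$ is compatible with $\pi$, then $0\le\psi_w(x)=O(\Delta)$, and $x_j-x_j^*=O(\sqrt\Delta)$ for $j\ge2$. The points $a\pm p$ are boundary atoms for the units $1,2$. Also, $a$ lies in the affine hull of the boundary atoms for the units $3,4$. Hence, for $\Delta\le1$,
\begin{equation}\label{pin}
G(a)=O(\Delta),\qquad\langle\nabla S,p\rangle=O(\Delta),\qquad\langle\nabla G,p\rangle=\beta+O(\sqrt\Delta),
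\end{equation}
where $\beta=16\alpha<1$.

The six boundary atoms which involve unit $1$ affinely span $H_4$, and the affine function $z_1(x,\cdot)-z_1(x^*,\cdot)$ is $O(\sqrt\Delta)$ at each of them. So the squared norm of $x_1$ and its projection on $H_4$ are within $O(\sqrt\Delta)$ of those of $x_1^*$. Call $x$ \emph{good} if it induces $\pi$ and $\Delta(x)\le c_2$. For $\zeta$ and $c_2$ small, a good map is close to $y$. In particular, it satisfies $\langle\nabla S,f_1\rangle\ge4$.

Let $D=(d-4)\wedge n$ and $h_l=f_{4+l}$. For a large constant $\kappa$, define $J>0$ and two points by
\[
8\kappa J^2=\sqrt{20\zeta(1-\zeta)/D},\qquad u'=a+Jp,\qquad u=a-Jp+\kappa J^2f_1 .
\]
Thus $J$ is of order $D^{-1/4}$. Put
\[
P_0=P^*+\mu Q,\qquad Q=\frac12\delta_{u'}+\frac1{4D}\sum_{l=1}^D(\delta_{u+h_l}+\delta_{u-h_l}).
\]
From here on, $o(J)$ refers to $D\to\infty$ with $\mu,\kappa$ fixed, and is uniform over good maps.

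For a good map and large $D$, each atom of $Q$ is won by unit $1$ or unit $2$. Its loss is $g_2$, increased by $G$ if unit $1$ wins. The mean of $Q$ is $a+o(J)$, so
\[
Qg_2(x,\cdot)=g_2(x,a)+Q\Vert\cdot-a\Vert^2+o(J).
\]
By (\ref{pin}) and $J\sqrt\Delta\le\Delta+J^2$,
\begin{equation}\label{jump}
G(u')=\beta J+O(\Delta)+o(J),\qquad G(u)=-\beta J+O(\Delta)+o(J).
\end{equation}
By Bessel's inequality, the root mean squares over $l$ of $\langle\nabla G,h_l\rangle$ and of $g_2(x,u-h_l)-g_2(x,u+h_l)$ are $O(D^{-1/2})=o(J)$. Let $\theta(x)$ be the fraction of the $2D$ points $u\pm h_l$ won by unit $1$. With a constant $v_1$, we obtain
\begin{equation}\label{exp}
V_{P_0}(x)=v_1+(1+O(\mu))\Delta(x)+\frac{\mu\beta J}2\Big(\mathbf 1_{\{1\text{ wins }u'\}}-\theta(x)\Big)+o(J).
\end{equation}

Now replace $f_0$ by $D^{-1/2}\sum_lh_l$ in $x_1^*$. The resulting map is compatible with $\pi$ and has
\[
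\Delta=0,\qquad S(u')=0,\qquad S(u\pm h_l)=8\kappa J^2(1-\zeta\mp2).
\]
So $\theta=1/2$. Resolve its ties according to $\pi$, and give $u'$ to unit $2$. The resulting cost is an upper bound for $V_{P_0}^*$, by Lemma \ref{lem:smooth} with $t\to0$. The computation of (\ref{exp}) gives
\begin{equation}\label{up}
V_{P_0}^*\le v_1-\mu\beta J/4+o(J).
\end{equation}

Let $\Ex=V_{P_0}-V_{P_0}^*$. Since $v_1=F_\pi(x^*)+O(\mu)$, Lemma \ref{lem:held} allows us to fix $\mu$ and $c_3>0$ so that every map with $\Ex\le c_3$ is good up to a symmetry. We also take $\mu$ small enough for the coefficient of $\Delta$ in (\ref{exp}) to be at least $1/2$. For such a map, (\ref{exp}) and (\ref{up}) yield
\begin{equation}\label{last}
\frac{\Delta(x)}2+\frac{\mu\beta J}2\Big(\mathbf 1_{\{1\text{ wins }u'\}}+\frac12-\theta(x)\Big)\le\Ex(x)+o(J).
\end{equation}

We check the two conditions of Lemma \ref{lem:sign}. If $\Ex(x)>c_3$, condition (i) holds because the loss is bounded. Otherwise (\ref{last}) gives $\Delta=O(\Ex+J)$ for large $D$, and (i) follows from (\ref{jump}) and the Bessel bounds.

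For (ii), let $\Ex(x)\le J^2$ and let $D$ be large. By (\ref{last}), unit $2$ wins $u'$, and $\Delta\le J$. So $S(u')\ge0$, and (\ref{pin}) gives
\[
S(u)=S(u')-2J\langle\nabla S,p\rangle+\kappa J^2\langle\nabla S,f_1\rangle\ge(4\kappa-O(1))J^2>0,
\]
once $\kappa$ is fixed large enough. Unit $1$ therefore wins at most one point of each pair $u\pm h_l$, so $\theta\le1/2$. Then (\ref{last}) forces $\theta=1/2-o(1)$ and $\Delta=o(J)$. Almost all the pairs are thus split between the two units, and $D^{-1}\sum_l|b_l(x)|\ge\beta J-o(J)$.

Lemma \ref{lem:sign} now gives $R(n,d)\ge cJ\sqrt{D/n}\ge cD^{1/4}n^{-1/2}$. $\blacksquare$

\section{Conclusion}

For a Gaussian neighborhood on a large grid with a border, reaching a small excess distortion $\varepsilon$ requires of the order of $d/\varepsilon^2$ observations in the worst case. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method approximates the minimum to arbitrary accuracy. The gap between the SOM algorithm and the minimum found in \cite{Ryn} therefore cannot be closed, for all data, by any efficient variant of the algorithm.

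If the grid is closed into a torus, or if the rows of the neighborhood are normalized, both obstacles disappear, although the criterion remains discontinuous. Up to logarithms, $\min(\sqrt d/\varepsilon^2,\varepsilon^{-4})$ observations then suffice, and some balanced maps need that many.

Our lower bounds use finitely supported laws, and all constants depend on the map. We have not determined which other unbalanced neighborhoods are hard, nor the exact rate for each balanced one, nor whether the logarithm in Theorem \ref{th:rate} is needed.

\end{document}
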